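\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem,mdframed,mathptmx,microtype}
\usepackage{hyperref}
\hypersetup{colorlinks=true,allcolors=magenta}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osm}{\textup{\textsc{OSM}}}
\newcommand{\osa}{\textup{\textsc{OSA}}}
\newcommand{\Sweep}{\mathsf{Sweep}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sort}{sort}

\title{Welfare-Optimal Serial Dictatorships from Values Alone,\\ under Any Matroid Constraint}
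\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{serial dictatorship}, $n$ agents act one after another, and each takes her best action that is still feasible. We look for the order of maximum \emph{social welfare} using only \emph{value queries}. Such a query returns the value that an agent obtains when she acts after a given sequence of agents, but not her action. For one-sided matching, Caragiannis, Mehlhorn, and Rathi~\cite{CMR25} find an optimal order with $O(n^5)$ stronger queries, which also name the chosen item. With value queries, the known guarantee for matchings and for arborescences was a $2$-approximation~\cite{CR23}.

We solve the problem whenever feasibility is given by a \emph{matroid} and each agent has fixed non-negative values and a fixed tie-breaking order. A deterministic algorithm that knows neither the matroid nor the actions finds an optimal order with $O(n^4)$ value queries. A second one obtains a $1-\eps$ fraction of the optimal welfare with only $O(\eps^{-2}n\log(n/\eps))$ value queries. For fixed $\eps$ this is tight: every constant-factor approximation needs $\Omega(n\log n)$ queries, even for matchings, with randomization, and with the stronger queries.
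\end{abstract}

\section{Introduction}\label{sec:intro}

We study how to choose the order in a \emph{serial dictatorship}. In this mechanism, agents take turns according to an \emph{action sequence}, and each selects her favorite among the actions that her predecessors have left feasible. The classical application is house allocation~\cite{AS98}, where an action takes an item and the outcome is a matching. Another is network formation, where each node draws an outgoing edge without closing a cycle and the outcome is an arborescence.

The order affects the \emph{social welfare}, i.e., the total value of the agents. Suppose that two agents both rank item $a$ above item $b$. Agent $1$ values both items at $1$, while agent $2$ values $a$ at $1$ and $b$ at $0$. The sequence $(2,1)$ has welfare $2$ and the sequence $(1,2)$ has welfare $1$. Notice that agent $1$ has the same value in both outcomes. A designer who sees only values cannot observe that her item has changed.

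Caragiannis and Rathi~\cite{CR23} introduced the problem of finding the best action sequence from exactly this kind of feedback. Their oracle returns the value $v_i(S)$ of agent $i$ when she acts after a sequence $S$. They proved that for matchings and for arborescences the \emph{price of serial dictatorship} is $1$, meaning that some action sequence produces a maximum-weight solution. For both problems they gave $2$-approximations with polynomially many queries, and left better guarantees open.

Caragiannis, Mehlhorn, and Rathi~\cite{CMR25} then obtained an exact algorithm for matchings with $O(n^5)$ queries. Their oracle returns the chosen item together with its value. This is essential to their method, which maintains an upper bound on the weight of every agent-item edge. They asked for lower bounds, and for extensions to other problems whose price of serial dictatorship is $1$. We address the following question, which contains the original problems of~\cite{CR23} for matchings and for arborescences.

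\begin{mdframed}
Can a designer who observes only values, and who knows neither the actions nor the constraint on them, find a welfare-optimal action sequence with few queries?
\end{mdframed}

\paragraph{Our Results and Techniques:}
The answer is yes for all \emph{matroid instances}. In these, the feasible sets of actions are the independent sets of a matroid, and every agent has fixed non-negative values and breaks ties by a fixed private ranking. Our algorithms are deterministic. Their query bounds do not depend on the number of actions or on the size of the values.

\begin{itemize}
\item \emph{Exact optimization.} We find an action sequence that produces a maximum-weight solution with $O(n^4)$ value queries; see Theorem~\ref{thm:exact}. To our knowledge, no polynomial bound was known for arborescences, or for matchings with value queries. For matchings, we improve the bound of~\cite{CMR25} while using a weaker oracle.

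\item \emph{Approximation with logarithmically many queries per agent.} We obtain a $1-\eps$ fraction of the optimum with $O(\eps^{-2}n\log(n/\eps))$ value queries; see Theorem~\ref{thm:approx}. For fixed $\eps$, the algorithm sees a vanishing fraction of the $n^2$ weights of a matching instance.

\item \emph{Lower bounds.} Every constant-factor approximation needs $\Omega(n\log n)$ queries, and exact optimization needs $\Omega(n^2)$; see Theorem~\ref{thm:lower}. Both bounds hold for randomized algorithms, on matchings, with the oracle of~\cite{CMR25}. Hence, for every fixed $\alpha\in(0,1)$, obtaining an $\alpha$ fraction of the optimum has query complexity $\Theta(n\log n)$, for matchings and for matroid instances in general.
\end{itemize}

Neither algorithm tries to reconstruct the instance. Each keeps an \emph{offset} for every agent and orders the agents by a target value minus the offset. The exact algorithm is a primal-dual method that runs without seeing its own primal solution. Its main new ingredient is a structure that we call a \emph{block}. For a set of $k$ agents who are short of one unit of resource, a block holds at most $2k-1$ orders per bid level, one of which serves all $k$ agents no matter which useful unit is released at that level. Blocks take the place of alternating trees, and they can be merged without identifying any action; see Lemma~\ref{lem:merge}.

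\paragraph{Further Related Work:}
Gourv\`es, Martinhon, and Monnot~\cite{GMM16} study serial dictatorship for allocating the elements of a matroid base. We refer to them and to~\cite{CR23} for the existence of optimal orders; our contribution is finding such orders by queries. Some structure is necessary for this, since for general monotone valuations polynomially many queries give only a $\Theta(n\log\log n/\log n)$-approximation~\cite{CR23}. Other query models for matching allow demand queries at arbitrary prices~\cite{Nis21}, or provide the rankings for free and charge for reading chosen weights~\cite{ABFV}.

With full information, the optimum of a matroid instance is a weighted matroid intersection. Our offsets and tight matroids follow the Hungarian method~\cite{Kuhn55} and Frank's weight splitting~\cite{Frank81}. Our approximation algorithm combines the geometric thresholds of the multiplicative auction of Zheng and Henzinger~\cite{ZH23}, the promotion of rejected agents as in Kavitha~\cite{Kav14}, the monotonicity behind deferred acceptance for matroids~\cite{Fle03}, and batch updates as in Blikstad and Tu~\cite{BT24}. Auction algorithms for matroid intersection~\cite{BT24,HK26,Ter26} do not apply directly here. They know the elements and their weights, and they query sets of their own choice.

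\section{Preliminaries}\label{sec:prelim}

We use standard matroid terminology~\cite{Oxley}. The closure (or span) and rank in a matroid $L$ are $\cl_L$ and $\rk_L$, and $L|Z$ is the restriction to $Z$. The contraction $L/Z$ keeps the ground set of $L$, so $\cl_{L/Z}(Z')=\cl_L(Z\cup Z')$. We abbreviate $Z\cup\{e\}$ to $Z+e$ and $Z\setminus\{e\}$ to $Z-e$.

A \emph{matroid instance} has agents $[n]=\{1,\dots,n\}$ with pairwise disjoint finite action sets $A_1,\dots,A_n$. For $C\subseteq[n]$, let $A_C=\bigcup_{i\in C}A_i$. There is a matroid $M$ on $A_{[n]}$ and a weight function $w:A_{[n]}\to\R_{\ge0}$. Agent $i$ has a strict ranking of $A_i$ along which $w$ is non-increasing. Her last action is a \emph{null action}, which has weight $0$ and lies in no circuit of $M$. Loops can never be chosen, so we assume that $M$ has none.

When distinct agents act in a sequence $S$, each picks her highest-ranked action that is not spanned by the earlier picks. For $i$ not in $S$, a \emph{value query} returns the weight $v_i(S)$ of the action that $i$ picks directly after $S$. An algorithm is given $n$ and this oracle, and nothing else. An \emph{action sequence} $\pi$ orders all agents, and $\SW(\pi)$ is the total weight of their picks. A \emph{solution} is an independent set with exactly one action of each agent, and $\OPT$ is the maximum weight of a solution. Thus $\SW(\pi)\le\OPT$.

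The matching problem \osm\ of~\cite{CR23} is the case in which there are $n$ items, the non-null actions are all agent-item pairs, and $M$ is the partition matroid that allows each item to be used once. The arborescence problem \osa\ is the case in which the agents are the nodes of a complete digraph, the non-null actions of a node are its outgoing edges, and $M$ is the graphic matroid.

Matroids are the natural limit for reaching $\OPT$. Suppose that agents take distinct items, and that the set of taken items must lie in a downward-closed family that is not a matroid. The greedy algorithm is then suboptimal for some non-negative item weights~\cite{Edm71}. With as many agents as items, all sharing these weights and one ranking, every action sequence runs that greedy algorithm.

A matroid $L'$ is a \emph{lift} of a matroid $L$ on the same ground set if $\cl_{L'}(Z)\subseteq\cl_L(Z)$ for all $Z$. We use three facts. The first is immediate from the definition and the other two are standard; for the second see~\cite[Section~7.3]{Oxley}.
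\begin{enumerate}[label=(F\arabic*)]
\item\label{f1} If $L'$ is a lift of $L$ and $Z'\subseteq\cl_L(Z)$, then $L'/Z'$ is a lift of $L/Z$. Restricting both matroids to the same set also preserves lifts.
\item\label{f2} A lift $L'\ne L$ has strictly larger rank than $L$.
\item\label{f3} If $I\cup J$ is independent, then $\cl(I)\cap\cl(J)=\cl(I\cap J)$.
\end{enumerate}

A \emph{slot} is a pair $(i,x)$ of an agent and a real number. Its \emph{menu} is $\{e\in A_i:w(e)=x\}$. A \emph{schedule of $C$} is a sequence with exactly one slot for each agent of $C$. We write $(\sigma,\tau)$ for concatenation. To \emph{run} a schedule in a matroid $L$, each slot in turn picks the highest-ranked action of its menu that is not spanned in $L$ by the earlier picks. If there is none, the run is \emph{stuck}. The schedule is \emph{feasible in $L$} if its run never gets stuck. The next lemma is a matroid form of the monotonicity proved for \osm\ and \osa\ in~\cite{CR23}.

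\begin{lemma}\label{lem:mono}
A schedule that is feasible in $L$ is feasible in every lift $L'$ of $L$.
\end{lemma}
\begin{proof}
Let $Y$ and $Y'$ be the picks made so far in $L$ and in $L'$. We maintain $Y'\subseteq\cl_L(Y)$, which implies $\cl_{L'}(Y')\subseteq\cl_L(Y)$. The next pick $y$ in $L$ is therefore available in $L'$ too. The next pick in $L'$ is either $y$ or a higher-ranked action of the same menu, and such an action lies in $\cl_L(Y)$. In both cases it lies in $\cl_L(Y+y)$.
\end{proof}

\section{Intuition}\label{sec:intuition}

Total welfare alone gives no guidance towards the optimum, so an algorithm has to use the values of individual agents.

\begin{observation}\label{obs:plateau}
There is an \osm\ instance with values in $\{0,1\}$ in which one action sequence has welfare $n$ and all others have welfare $n-1$. Consequently, an algorithm that can only query $\SW(\pi)$ for complete action sequences needs $\Omega(n!)$ queries to find an optimal one.
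\end{observation}
\begin{proof}
Agent $i<n$ has value $1$ for items $i+1$ and $i$, ranked in this order. Agent $n$ has value $1$ for item $n$. All other values are $0$, and each agent $i>1$ ranks item $1$ first among her items of value $0$. The sequence $(n,\dots,1)$ has welfare $n$. In any other sequence, let $k$ be the largest agent who acts after $k-1$. Then $n,\dots,k$ act in this relative order. By induction along the sequence, each $i<k$ takes item $i+1$, each $i>k$ takes item $i$, and $k$ takes item $1$. The welfare is $n-1$. The query bound follows by renaming the agents uniformly at random.
\end{proof}

To see how individual values help, stay with matchings and values in $\{0,1\}$, and call an agent \emph{happy} if she gets value $1$. Suppose that, after some prefix of agents, the agents of a set $C$ together like only $|C|-1$ of the remaining items. Suppose also that for each $i\in C$ we know an order that makes $C-i$ happy. Now remove the last agent $a$ of the prefix, which releases an item. If nobody in $C$ likes it, then $a$ can act after $C$ at no loss. Otherwise all of $C$ can be made happy, and the search continues from $a$.

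The difficulty is to tell these cases apart and to find the new order. An agent who was already happy may switch to the released item without any visible change. We therefore prepare a short list of orders in advance, one of which must succeed whichever useful item is released. When the search from $a$ is itself blocked by a set $D$, we combine the lists of $C$ and $D$ at the cost of one extra order.

For general weights, the offsets reduce the problem to an unweighted one in an auxiliary matroid. We can simulate that matroid with value queries by sorting the agents by value minus offset.

\section{Finding an Optimal Action Sequence}\label{sec:exact}

This section is devoted to the following theorem, whose proof is completed after a series of lemmas.

\begin{theorem}\label{thm:exact}
On every $n$-agent matroid instance, Algorithm~\ref{alg:exact} computes an action sequence $\pi$ with $\SW(\pi)=\OPT$. It can be implemented with $O(n^4)$ value queries and polynomially many additions, subtractions, and comparisons.
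\end{theorem}

\paragraph{Overview of our algorithm:} The algorithm inserts one agent per \emph{phase}.
\begin{itemize}
\item Between phases it holds offsets and a \emph{full schedule} of the inserted agents, which certify optimality; see Lemma~\ref{lem:optimal}.
\item During a phase it holds a \emph{block}: a set of agents any one of whom can be left out while all other agents are served.
\item A \emph{sweep} moves the block from the end of the schedule to its beginning, absorbing the agents it competes with; see Lemma~\ref{lem:sweep}.
\item The offsets in the block are then lowered, which moves it back to the end; see Lemma~\ref{lem:dual}. These two steps alternate until every agent is served.
\end{itemize}

\paragraph{The tight matroid:}
Fix the set $X$ of inserted agents and offsets $u\in\R^X$. The \emph{bid} of an action $e\in A_i$ is $b(e)=w(e)-u_i$. Let $E_\theta$, $E_{>\theta}$, and $E_{\ge\theta}$ be the sets of actions in $A_X$ whose bid is equal to, above, and at least $\theta$. The \emph{tight matroid} $M_u$ on $A_X$ is a direct sum of \emph{layers}, one on each $E_\theta$. For $\theta\ge0$ the layer is $(M/E_{>\theta})|E_\theta$, and for $\theta<0$ it consists of loops.

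Going through the layers from the top shows two properties, which we use throughout. An independent set of $M_u$ is independent in $M$. If it spans $E_{>\theta}$ in $M_u$ for some $\theta\ge0$, then its elements of bid above $\theta$ form a basis of $E_{>\theta}$ in $M$.

The \emph{level} of a slot $(i,x)$ is $x-u_i$. Slots of different levels do not interact when a schedule is run in $M_u$. For a schedule $\sigma$ that is feasible in $M_u$, let $Y(\sigma)$ be its set of picks. We call $\sigma$ \emph{full} if it is feasible in $M_u$ and $Y(\sigma)$ spans $E_{>0}$ in $M_u$. Finally, $\sort(\sigma)$ lists the agents of a schedule $\sigma$ by non-increasing level, keeping their order within each level.

\begin{lemma}\label{lem:simulate}
Let $\theta\ge0$, and let $\sigma$ be a schedule whose slots have level at least $\theta$. Suppose that $\sigma$ is feasible in $M_u$ and that $Y(\sigma)$ spans $E_{>\theta}$ in $M_u$. When the agents act in the order $\sort(\sigma)$, they make the same picks as in $\sigma$. Moreover, for a slot $(i,x)$ of level $\theta$ with $i\in X$ not in $\sigma$, the schedule $(\sigma,(i,x))$ is feasible in $M_u$ if and only if $v_i(\sort(\sigma))=x$.
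\end{lemma}
\begin{proof}
We use induction along $\sort(\sigma)$ followed by $i$. Consider an agent whose slot has level $\lambda$. The earlier picks consist of a basis of $E_{>\lambda}$ in $M$ and the earlier picks of level $\lambda$. So she has no available action of bid above $\lambda$. An action of bid $\lambda$ is available exactly when the earlier picks of level $\lambda$ do not span it in their layer. If her menu contains such an action, she takes the highest-ranked one. Otherwise she takes an action of lower value.
\end{proof}

\begin{lemma}\label{lem:optimal}
If $\sigma$ is a full schedule of $X=[n]$, then $\SW(\sort(\sigma))=\OPT$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:simulate}, $\sort(\sigma)$ produces $Y=Y(\sigma)$. All bids in $Y$ are non-negative, and $Y\cap E_{\ge\theta}$ is a basis of $E_{\ge\theta}$ in $M$ for every $\theta>0$. Thus every solution $Y^*$ satisfies
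\[
b(Y^*)\le\int_0^\infty|Y^*\cap E_{\ge\theta}|\,d\theta\le\int_0^\infty|Y\cap E_{\ge\theta}|\,d\theta=b(Y).
\]
Adding $\sum_iu_i$ to both sides gives $w(Y^*)\le w(Y)$.
\end{proof}

\paragraph{Blocks:}
Let $\emptyset\ne C\subseteq X$. A matroid $L$ on $A_C$ is \emph{layered} if it is the direct sum of its restrictions to the sets $A_C\cap E_\theta$. A \emph{$\theta$-lift} of $L$ is a layered lift that agrees with $L$ on every layer except possibly layer $\theta$.

\begin{definition}\label{def:block}
A \emph{block} for a layered matroid $L$ on $A_C$ consists of a schedule $\sigma_i$ of $C-i$ for each $i\in C$, and a list of at most $2|C|-1$ \emph{$\theta$-candidates} for each $\theta\in\R$. Each $\theta$-candidate is obtained from some $\sigma_i$ by inserting a slot of agent $i$ of level $\theta$. We require that
\begin{enumerate}[label=(B\arabic*)]
\item\label{b1} $L$ has rank $|C|-1$ and every $\sigma_i$ is feasible in $L$, and
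\item\label{b2} in every $\theta$-lift $L'\ne L$, some $\theta$-candidate is feasible.
\end{enumerate}
\end{definition}

By~\ref{b1}, the picks of each $\sigma_i$ span $L$, and every candidate gets stuck in $L$. The slot at which it gets stuck is its \emph{witness}, which we store with the block. The witness of a $\theta$-candidate has level $\theta$, since on the other levels the candidate agrees with some $\sigma_i$.

If $C=\{i\}$ and $L$ has rank $0$, we have the \emph{trivial block}: $\sigma_i$ is empty, and the only $\theta$-candidate is the slot $(i,u_i+\theta)$. All other blocks are built by the next lemma. Its construction uses only the schedules, and needs no access to the matroid.

\begin{lemma}\label{lem:merge}
Let $C$ and $D$ be disjoint, and let $L$ be a layered matroid on $A_{C\cup D}$. Suppose that we are given
\begin{enumerate}[label=(\roman*),nosep]
\item a slot $s$ of an agent $a\in D$ that, run alone in $L$, picks an action $y$;
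\item a block for $(L/y)|A_C$, with schedules $\sigma^C_i$;
\item a schedule $\tau$ of $C$ that is feasible in $L$;
\item a block for $(L/A_C)|A_D$, with schedules $\sigma^D_i$.
\end{enumerate}
Put $\rho=\sigma^D_a$. Then the following is a block for $L$. Its schedules are
\[
\sigma_i=(s,\sigma^C_i,\rho)\ \text{ for } i\in C,\qquad \sigma_i=(\tau,\sigma^D_i)\ \text{ for } i\in D.
\]
Its $\theta$-candidates are $(s,\chi,\rho)$ for each $\theta$-candidate $\chi$ of the first block, $(\tau,\chi)$ for each $\theta$-candidate $\chi$ of the second block, and, if $s$ has level $\theta$, also $(s,\tau,\rho)$.
\end{lemma}
\begin{proof}
The candidates have the required form, since $(s,\tau,\rho)=(s,\sigma_a)$. There are at most $(2|C|-1)+(2|D|-1)+1$ of them for each $\theta$.

By (i) and (ii), $\rk_L(A_C+y)=|C|$. By (iii), $\rk_L(A_C)\ge|C|$. Hence $\rk_L(A_C)=|C|$ and $y\in\cl_L(A_C)$. The schedules $\tau$ and $(s,\sigma^C_i)$ each make $|C|$ independent picks in $\cl_L(A_C)$, so they span it. Together with (iv), this gives~\ref{b1}.

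For~\ref{b2}, let $L'\ne L$ be a $\theta$-lift. By Lemma~\ref{lem:mono}, the slot $s$ picks some action $y'$ when run alone in $L'$.

\emph{Case 1: $y'\ne y$.} As $y$ is available in $L'$, the action $y'$ is ranked above $y$ and is therefore a loop of $L$. It is not a loop of $L'$, so $s$ has level $\theta$. By~\ref{f1}, $L'/y'$ is a lift of $L$, and so $(\tau,\rho)$ is feasible in $L'/y'$. Thus $(s,\tau,\rho)$ is feasible in $L'$.

\emph{Case 2: $y'=y$ and $(L'/y)|A_C\ne(L/y)|A_C$.} The former matroid is a $\theta$-lift of the latter, so some $\theta$-candidate $\chi$ of the first block is feasible in it. The picks of $(s,\chi)$ in $L'$ lie in $\cl_L(A_C)$. Contracting them in $L'$ gives a lift of $L/A_C$, in which $\rho$ is feasible. Thus $(s,\chi,\rho)$ is feasible in $L'$.

\emph{Case 3: $y'=y$ and $(L'/y)|A_C=(L/y)|A_C$.} Now $\rk_{L'}(A_C)\le|C|$. The schedule $\tau$ is feasible in $L'$, so its picks form a basis of $A_C$ in $L'$. By~\ref{f2}, $L'$ has rank at least $|C|+|D|$. Hence $(L'/A_C)|A_D$ has rank at least $|D|$, and it is a $\theta$-lift of $(L/A_C)|A_D$ that differs from it. Some $\theta$-candidate $\chi$ of the second block is feasible in this lift. Thus $(\tau,\chi)$ is feasible in $L'$.
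\end{proof}

The candidates $(s,\chi,\rho)$ and $(\tau,\chi)$ keep the witness of $\chi$, so a merge creates only one new witness to be found. A block built in this way has a finite description: $|C|$ candidates in which $\theta$ is a parameter, and $|C|-1$ candidates at fixed levels.

\paragraph{The algorithm:}
A \emph{state} is a triple $(P,B,Q)$ with the following properties. The schedule $P$ is feasible in $M_u$. The block $B$, on a set $C$ of agents, is a block for $(M_u/Y(P))|A_C$. For each $i\in C$, the schedule $(P,\sigma_i,Q)$ is a full schedule of $X-i$. It suffices to check the last property for one $i$, because the picks of $(P,\sigma_i)$ have the same span in $M_u$ for all $i$.

\begin{algorithm}[t]
\caption{A welfare-optimal action sequence from value queries}\label{alg:exact}
{\bf Input:} Value-query access to an $n$-agent matroid instance\\
{\bf Output:} An action sequence
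\begin{algorithmic}[1]
\STATE $\sigma\leftarrow$ the empty schedule;
\FOR{phase $r\leftarrow1$ to $n$}
\STATE $X\leftarrow[r]$; $u_r\leftarrow v_r(\emptyset)+1$; $B\leftarrow$ the trivial block of $r$; $Q\leftarrow\sigma$;
\LOOP
\STATE compute $\delta$ by~\eqref{eq:gap}, and lower $u_i$ by $\delta$ for every agent $i$ of $B$;
\STATE {\bf if} $(Q,\sigma_i,(i,u_i))$ is feasible in $M_u$ for an agent $i$ of $B$, store it as $\sigma$ and end the phase;\label{line:zero}
\STATE $(B,Q)\leftarrow\Sweep(\emptyset,Q,B)$;\label{line:outer}
\ENDLOOP
\ENDFOR
\RETURN $\sort(\sigma)$;
\medskip
\STATE {\bf procedure} $\Sweep(P_0,R,B)$
\STATE $Q\leftarrow$ the empty schedule;
\WHILE{$R$ is not empty}
\STATE remove the last slot $s$ of $R$, with agent $a$ and level $\theta$; $P\leftarrow(P_0,R)$;
\IF{$(P,\tau)$ is feasible in $M_u$ for some $\theta$-candidate $\tau$ of $B$}\label{line:test}
\STATE {\bf if} $(P,\tau,Q,(a,u_a))$ is feasible in $M_u$, store it as $\sigma$ and end the phase;\label{line:success}
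\STATE $(B',Q)\leftarrow\Sweep((P,\tau),\,Q,\,\text{the trivial block of }a)$;
\STATE $B\leftarrow$ the block built from $s,B,\tau,B'$ by Lemma~\ref{lem:merge};
\ELSE
\STATE $Q\leftarrow(s,Q)$;
\ENDIF
\ENDWHILE
\RETURN $(B,Q)$;
\end{algorithmic}
\end{algorithm}

We first show how to carry out the test in line~\ref{line:test} of Algorithm~\ref{alg:exact}.

\begin{lemma}\label{lem:test}
Let $((P,s),B,Q)$ be a state, where the slot $s$ has level $\theta$. Then $O(n)$ queries decide whether $(P,\tau)$ is feasible in $M_u$ for some $\theta$-candidate $\tau$ of $B$. If it is, $O(n^2)$ queries find such a $\tau$.
\end{lemma}
\begin{proof}
Let $L$ be the matroid of $B$ and let $L'=(M_u/Y(P))|A_C$, which is a $\theta$-lift of $L$. By Definition~\ref{def:block}, $\tau$ exists if and only if $L'\ne L$.

For a $\theta$-candidate $\chi$ obtained from $\sigma_i$, let $\hat\chi$ consist of the slots of $(P,\sigma_i,Q)$ of level above $\theta$, followed by the slots of $(P,\chi)$ of level $\theta$. The first part is feasible and spans $E_{>\theta}$, because $(P,s,\sigma_i,Q)$ is full. Also, $\chi$ is feasible in $L'$ exactly when $\hat\chi$ is feasible in $M_u$. By Lemma~\ref{lem:simulate}, one query tells us whether a level-$\theta$ slot of $\hat\chi$ gets stuck, provided that no earlier slot does. So $n$ queries test one candidate and locate the slot at which it gets stuck, if any. Testing all candidates takes $O(n^2)$ queries.

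To decide whether $L'\ne L$, make only the query for the witness of each candidate. If $L'=L$, each candidate reaches its witness and gets stuck there, so no answer equals the value of the queried slot. If $L'\ne L$, the answer for a feasible candidate does equal that value.
\end{proof}

\begin{lemma}\label{lem:sweep}
Suppose that $((P_0,R),B,\emptyset)$ is a state. Then $\Sweep(P_0,R,B)$ either ends the phase with a full schedule of $X$, or returns a pair $(\bar B,Q)$ such that $(P_0,\bar B,Q)$ is a state and $Q$ is a subsequence of $R$. Apart from its recursive call, an iteration of the while-loop takes $O(n)$ queries if the test in line~\ref{line:test} is negative, and $O(n^2)$ queries if it is positive.
\end{lemma}
\begin{proof}
We use induction on the initial length of $R$, and show that $((P_0,R),B,Q)$ is a state at the start of each iteration. All spans and ranks are taken in $M_u$. Consider an iteration, let $C$ be the agent set of $B$, and let $y$ be the pick of $s$ after $P$.

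Suppose that the test is negative. By~\ref{b2}, $(M_u/Y(P))|A_C$ equals $(M_u/(Y(P)+y))|A_C$. Hence $B$ remains a block after $P$, and $y\notin\cl(Y(P)\cup A_C)$. When $s$ is run after $(P,\sigma_i)$, it therefore still picks $y$: the higher-ranked actions of its menu are already spanned by $Y(P)$. So $(P,\sigma_i,s)$ and $(P,s,\sigma_i)$ make the same picks, and $(P,B,(s,Q))$ is a state.

Suppose that the test is positive. The set $A_C+y$ has rank $|C|$ after contracting $Y(P)$, and $\tau$ makes $|C|$ independent picks in it. So the picks of $(P,\tau)$ and of $(P,s,\sigma_i)$ have the same span, and $(P,\tau,Q)$ is a full schedule of $X-a$. Line~\ref{line:success} takes one query by Lemma~\ref{lem:simulate}. If it succeeds, we have a full schedule of $X$.

If it fails, the picks of $(P,\tau,Q)$ span the actions of $a$ of bid zero. They span those of positive bid by fullness, and those of negative bid are loops. The trivial block of $a$ thus forms a state after $(P,\tau,Q)$. As $Q$ is shorter than the initial $R$, the induction hypothesis applies to the recursive call. Unless the phase ends, it gives a state $((P,\tau),B',Q)$, where the agent set $D$ of $B'$ contains $a$. Lemma~\ref{lem:merge} now applies to $L=(M_u/Y(P))|A_{C\cup D}$, because the picks of $\tau$ span $A_C$ in $L$. For the merged block $B$, the schedule $(P,\sigma_a,Q)=(P,\tau,\sigma^D_a,Q)$ is full, so $(P,B,Q)$ is a state.

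The query bounds follow from Lemma~\ref{lem:test}. The witness of the new candidate $(s,\sigma_a)$ is found with $n$ queries by the slot-by-slot test in its proof, using the higher levels of the full schedule $(P,\sigma_a,Q)$.
\end{proof}

\paragraph{Lowering the offsets:}
Consider a state $(\emptyset,B,Q)$, and let $T$ be the agent set of $B$. Let $\Theta$ consist of $0$ and the levels of the slots of $Q$. For $\theta\in\Theta$, define
\begin{equation}\label{eq:gap}
F_\theta=\cl_M\bigl(E_{>\theta}\cup(A_T\cap E_\theta)\bigr),\qquad
g_\theta=\theta-\max\{b(e):e\in A_T\setminus F_\theta\},\qquad
\delta=\min_{\theta\in\Theta}g_\theta .
\end{equation}
The \emph{gap} $g_\theta$ can be computed with $|T|$ queries. For $i\in T$, take the slots of $(\sigma_i,Q)$ of level above $\theta$ and the slots of $\sigma_i$ of level $\theta$, and sort them into a sequence $S$. By Lemma~\ref{lem:simulate}, the picks of $S$ form a basis of $F_\theta$. So $v_i(S)-u_i$ is the largest bid in $A_i\setminus F_\theta$, a set that contains the null action of $i$. This also shows that $\rk_M(F_\theta)<n$. Every action of $A_T$ of bid at least $\theta$ lies in $F_\theta$, so $0<\delta<\infty$.

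\begin{lemma}\label{lem:dual}
Let $u'$ arise from $u$ by lowering the offsets in $T$ by $\delta$. With respect to $u'$, the schedule $(Q,\sigma_i)$ is full for every $i\in T$. Moreover, either $(Q,\sigma_i,(i,u'_i))$ is feasible in $M_{u'}$ for some $i\in T$, or $(Q,B,\emptyset)$ is a state.
\end{lemma}
Here the slots are unchanged, so the levels of all slots and candidates of $B$ rise by $\delta$.
\begin{proof}
Fix $i\in T$. Let $Y_T$ and $Y_Q$ be the picks of $\sigma_i$ and $Q$ when $(\sigma_i,Q)$ is run in $M_u$. Their union $Y$ is independent in $M$, and $Y_Q$ does not depend on $i$. Let $b'$ denote the new bids. All closures are taken in $M$. We claim that
\begin{equation}\label{eq:span}
e\in\cl\{y\in Y:b'(y)\ge b'(e)\}\qquad\text{for all }e\in A_X\text{ with }b'(e)>0.
\end{equation}
For $e\notin A_T$ this follows from fullness, since the bid of $e$ is unchanged and no bid has decreased. For $e\in A_T$, let $\theta$ be the largest element of $\Theta$ strictly below $b'(e)$. Then $\theta-b(e)<\delta\le g_\theta$, so
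\[
e\in F_\theta\subseteq\cl\bigl(Y_T\cup\{y\in Y_Q:b(y)\ge b'(e)\}\bigr).
\]
We also have $e\in\cl\{y\in Y:b(y)\ge b(e)\}$. This follows from fullness if $b(e)>0$, and otherwise the set in braces is all of $Y$. Intersecting the two closures by~\ref{f3} gives~\eqref{eq:span}. In particular, for each $\theta\ge0$, the actions of new bid above $\theta$ have the same span as $\{y\in Y:b'(y)>\theta\}$.

Next, $Q$ run alone in $M_{u'}$ picks $Y_Q$. We use induction along $Q$. Consider a slot of level $\theta$ whose old pick is $y$. Every element of $Y_T$ of old bid at least $\theta$ has new bid above $\theta$. So every action of its menu that was unavailable before is still unavailable. The action $y$ is still available, since $Y$ is independent.

It remains to compare $L=M_u|A_T$ with $L'=(M_{u'}/Y_Q)|A_T$. Let $Z$ be the set of actions in $A_T$ of new bid $\theta$, and hence of old bid $\theta-\delta$. Suppose first that $\theta>0$, and put
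\[
I=\{y\in Y_T:b'(y)>\theta\}\cup\{y\in Y_Q:b(y)\ge\theta\},\qquad J=Y_T\cap Z .
\]
Then $L'|Z=(M/I)|Z$, and $J$ is a basis of this matroid by~\eqref{eq:span}. If $\theta-\delta<0$, then $J=\emptyset$, and $Z$ consists of loops in both $L$ and $L'$. Otherwise $I\subseteq E_{>\theta-\delta}$ for the old bids, so $L'|Z$ is a lift of $L|Z$. Both have the basis $J$, and so they are equal by~\ref{f2}. If $\theta<0$, then $Z$ again consists of loops in both. Thus $L$ and $L'$ can differ only on the actions of new bid $0$, which are loops of $L$.

All slots of $\sigma_i$ have positive new level. Hence $(Q,\sigma_i)$ picks $Y$ in $M_{u'}$, and it is full by~\eqref{eq:span}. The slot $(i,u'_i)$ can be appended exactly when $i$ has an action of new bid $0$ that is not a loop of $L'$. If this happens for no $i\in T$, then $L'=L$ and $(Q,B,\emptyset)$ is a state.
\end{proof}

We can now put the pieces together.

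\begin{proof}[Proof of Theorem~\ref{thm:exact}]
At the start of phase $r$, all actions of agent $r$ have negative bids. The previous schedule therefore remains full, and $(\emptyset,B,Q)$ is a state. By Lemmas~\ref{lem:dual} and~\ref{lem:sweep}, each iteration of the main loop either restores a state of this form or ends the phase with a full schedule of $X$. By Lemma~\ref{lem:optimal}, it remains to show that each phase ends after $O(n^3)$ queries.

\emph{Progress.} Within a phase, $T$ only grows, bids never decrease, and $Q$ only loses slots. The slots that remain in $Q$ keep their levels. So at most $n$ levels ever occur in $\Theta$, and each $F_\theta$ only grows. Call $\theta\in\Theta$ \emph{critical} in an iteration if $g_\theta=\delta$. In that case an action of $A_T\setminus F_\theta$ reaches bid $\theta$, and the rank of $F_\theta$ increases. Hence each level is critical at most $n$ times, and there are at most $n^2$ iterations.

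\emph{Queries that can be omitted.} Suppose that $\theta$ is not critical. Then every action of $A_T$ of new bid at least $\theta$ lies in the old flat $F_\theta$. This has two consequences. First, if $T$ does not grow in this iteration, then $F_\theta$ is unchanged and the next gap is $g_\theta-\delta$. Second, $F_\theta$ is spanned by actions of new bid above $\theta$, so the actions of $A_T$ of new bid $\theta$ are loops of $M_{u'}$. Until the block grows, the call in line~\ref{line:outer} can therefore declare every test at level $\theta$ negative without a query.

\emph{Counting.} Each positive test removes a slot from the lists $R$ and $Q$ for the rest of the phase, so there are fewer than $n$ positive tests. Each costs $O(n^2)$ queries and starts one recursive call. That call makes at most $n$ negative tests of its own, costing $O(n^2)$ queries together. This accounts for $O(n^3)$ queries.

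There are at most $n$ iterations in which $T$ grows or the phase ends. For each of them, the negative tests of the call in line~\ref{line:outer} and the recomputation of all gaps cost $O(n^2)$ queries. The first computation of the gaps also costs $O(n^2)$. Every other iteration spends $O(n)$ queries per critical level to recompute its gap, and $O(n)$ queries per slot of critical level to test it. Each level and each slot is charged at most $n$ times, which gives $O(n^3)$ in total. Finally, line~\ref{line:zero} takes at most $n$ queries per iteration by Lemma~\ref{lem:simulate}.

All other work consists of manipulating polynomially many schedules and adding, subtracting, and comparing values.
\end{proof}

\section{Finding a Near-Optimal Action Sequence}\label{sec:approx}

If a small loss of welfare is acceptable, far fewer queries suffice.

\begin{theorem}\label{thm:approx}
For every $\eps\in(0,1)$ and every $n$-agent matroid instance with $n\ge2$, Algorithm~\ref{alg:approx} computes an action sequence $\pi$ with $\SW(\pi)\ge(1-\eps)\OPT$ using $O(\eps^{-2}n\log(n/\eps))$ value queries.
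\end{theorem}

\paragraph{Overview of our algorithm:}
Let $m=\lceil4/\eps\rceil$, $\eta=1/m$, and $W=\max_iv_i(\emptyset)$. Then $W$ is the largest weight, and $W\le\OPT$. We assume $W>0$, since otherwise every sequence is optimal. Agent $i$ has an offset $u_i>0$ and a counter $k_i\in[m]$. They define her current \emph{offer}, with
\[
\text{\emph{target} }\ t_i=u_i\,m/k_i\qquad\text{and}\qquad\text{\emph{price} }\ p_i=t_i-u_i\ge0 .
\]
The price only determines when she is asked to act. The offer is \emph{accepted} if her value at that moment reaches the target, and it is \emph{rejected} otherwise. An agent whose $m$ offers have all been rejected starts again with a smaller offset.

\begin{algorithm}[t]
\caption{A near-optimal action sequence from value queries}\label{alg:approx}
{\bf Input:} Value-query access to an $n$-agent matroid instance, and $\eps\in(0,1)$\\
{\bf Output:} An action sequence
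\begin{algorithmic}[1]
\STATE make every agent \emph{active}, with $u_i\leftarrow W$ and $k_i\leftarrow1$;
\FOR{round $1,2,\dots$}
\STATE $S\leftarrow$ the empty sequence; $O\leftarrow\emptyset$;
\WHILE{some active agent is in neither $S$ nor $O$}
\STATE let $i$ be such an agent of highest price, breaking ties by smallest index;
\STATE {\bf if} $v_i(S)\ge t_i$, append $i$ to $S$; {\bf else if} $k_i<m$, set $k_i\leftarrow k_i+1$; {\bf else} add $i$ to $O$;
\ENDWHILE
\STATE {\bf if} $\sum_{i\in O}u_i\le\eta\sum_{i\text{ active}}u_i$, {\bf return} $S$ followed by the other agents in any order;
\STATE for each $i\in O$: $u_i\leftarrow(1-\eta)u_i$; $k_i\leftarrow1$; make $i$ inactive if $u_i\le\eta W/n$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

Give an offer to agent $i$ the \emph{key} $(p_i,-i)$, compared lexicographically. Within a round, offers are made in strictly decreasing order of keys. The first lemma shows that the information in a rejection remains valid in all later rounds.

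\begin{lemma}\label{lem:grow}
For every key $\kappa$, the span of the picks made at keys at least $\kappa$ does not shrink from one round to the next.
\end{lemma}
\begin{proof}
We show that a pick $y$ made at key $\kappa$ is spanned in the next round by the picks at keys at least $\kappa$. We use induction on the order of the picks. Let $i$ pick $y$ when the earlier picks span $K$. Her offer was accepted, so she receives the same offer in the next round. By induction, the picks preceding it then span a flat $K'\supseteq K$. If $y\in K'$, we are done. Otherwise $y$ is still her highest-ranked available action, so the offer is accepted and she picks $y$ again.
\end{proof}

From now on, $S$, $O$, $u$, and $p$ refer to the final round. For an action $e$, let $p(e)$ be the largest $\theta>0$ such that $e$ is spanned by the picks of price at least $\theta$. Put $p(e)=0$ if there is no such $\theta$.

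\begin{lemma}\label{lem:cover}
Every action $e\in A_i$ satisfies $u_i+p(e)\ge(1-\eta)^2w(e)$.
\end{lemma}
\begin{proof}
We may assume that $u_i\le(1-\eta)w(e)$, which implies $u_i<W$. Let $k$ be the least integer with $(k/m)\,w(e)\ge u_i/(1-\eta)$, so $k\in[m]$. Let $\hat u$ be the largest number of the form $W(1-\eta)^j$, for an integer $j\ge0$, that is at most $(k/m)\,w(e)$. Since $u_i/(1-\eta)$ has this form, $\hat u>u_i$. So agent $i$ once had offset $\hat u$, and all $m$ offers at that offset were rejected.

The $k$-th of these offers had target $t=\hat um/k$ and price $t(1-k/m)$. By the choice of $\hat u$ and since $w(e)\le W$, we have $(1-\eta)w(e)<t\le w(e)$. As the offer was rejected, $e$ was spanned by the picks preceding it. Lemma~\ref{lem:grow} gives
\[
p(e)\ge(1-\eta)\,w(e)\,(1-k/m).
\]
The minimality of $k$ gives $(k/m)\,w(e)<u_i/(1-\eta)+\eta\,w(e)$. Substituting this proves the lemma.
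\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $Y^*$ be an optimal solution. For $\theta>0$, the actions $e\in Y^*$ with $p(e)\ge\theta$ are independent and are spanned by the picks of price at least $\theta$. So there are at most as many of them as there are such picks. Integrating over $\theta$ gives $\sum_{e\in Y^*}p(e)\le\sum_{i\in S}p_i$.

The offsets of the inactive agents sum to at most $\eta W\le\eta\OPT$. Also, $\sum_{i\in S}(u_i+p_i)\le\SW(\pi)$. By the stopping rule, $\sum_{i\in O}u_i\le\frac{\eta}{1-\eta}\sum_{i\in S}u_i\le\frac{\eta}{1-\eta}\SW(\pi)$. Summing Lemma~\ref{lem:cover} over $Y^*$, we obtain
\[
(1-\eta)^2\OPT\le\sum_{i\in[n]}u_i+\sum_{i\in S}p_i\le\frac{\SW(\pi)}{1-\eta}+\eta\OPT .
\]
Hence $\SW(\pi)\ge(1-\eta)(1-3\eta)\OPT\ge(1-\eps)\OPT$.

Apart from the $n$ queries that determine $W$, each query is a rejection or an acceptance. An agent is active at $O(m\log(nm))$ offsets and has at most $m$ rejections at each. There are at most $n$ acceptances per round. The total offset of the active agents starts at $nW$. In every round but the last, it exceeds $\eta W/n$ and then shrinks to at most $1-\eta^2$ times its value. So there are $O(m^2\log(nm))$ rounds, and $O(nm^2\log(nm))$ queries in total.
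\end{proof}

\section{Lower Bounds on the Query Complexity}\label{sec:lower}

For fixed $\eps$, Theorem~\ref{thm:approx} cannot be improved, even in the setting of~\cite{CMR25}.

\begin{theorem}\label{thm:lower}
Consider a randomized algorithm for \osm\ that makes at most $q$ queries, each of which also names the chosen item. Suppose that its output satisfies $\Ex[\SW(\pi)]\ge\alpha\cdot\OPT$ on every $n$-agent instance.
\begin{enumerate}[label=(\roman*),nosep]
\item For every fixed $\alpha\in(0,1)$, we have $q=\Omega(n\log n)$.
\item If $\alpha=1-\eps$ with $1/n\le\eps\le1/16$, then $q=\Omega(\eps^{-1}n\log(4\eps n))$. In particular, exact optimization needs $\Omega(n^2)$ queries.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\gamma>0$ be a parameter and let $h=\lfloor\log_{1+\gamma}(\gamma n/4)\rfloor$. For our choices of $\gamma$ and large $n$, we have $h\ge1$. Form item classes $c=0,\dots,h-1$, where class $c$ has $n_c=\lceil(1+\gamma)^c\rceil\le2(1+\gamma)^c$ items. These are at most $2(1+\gamma)^h/\gamma\le n/2$ items in total. The remaining items have value $0$ for everyone.

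Draw independent bits $z_{ic}$ with $\Pr[z_{ic}=1]=n_c/n$. Agent $i$ values each item of class $c$ at
\[
(1+\gamma z_{ic})(1+\gamma)^{-c}.
\]
These values are non-increasing in $c$ for every choice of the bits, so we can give all agents one fixed ranking. Put $V=\sum_cn_c(1+\gamma)^{-c}\ge h$. A perfect matching has weight $V$ plus a \emph{bonus} of $\gamma z_{ic}(1+\gamma)^{-c}$ for each agent $i$ matched into a class $c$.

\emph{The algorithm.} The item named in a query depends only on the length of the queried sequence. So a query reveals at most one bit. With $n$ further queries, we may assume that the algorithm reads all bits that contribute to the welfare of its output. Given the past, each newly read bit has expected bonus $\gamma(1+\gamma)^{-c}n_c/n\le2\gamma/n$. Therefore
\[
\Ex[\SW(\pi)]\le V+2\gamma(q+n)/n .
\]

\emph{The optimum.} Go through the classes in order. Give as many items of class $c$ as possible to unassigned agents with $z_{ic}=1$, and complete the matching arbitrarily at the end. At least $n/2$ agents are unassigned when class $c$ is treated. Given the earlier classes, the number $Z$ of them with $z_{ic}=1$ is binomial with a mean $\mu\in[n_c/2,n_c]$. Every integer $Z\ge0$ satisfies $\min\{Z,n_c\}\ge Z-Z(Z-1)/(2n_c)$. So the expected number of items of class $c$ that earn a bonus is at least $\mu-\mu^2/(2n_c)\ge3n_c/8$. Hence $\Ex[\OPT]\ge(1+3\gamma/8)V$, and
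\[
2\gamma(q+n)/n\ge\bigl(\alpha(1+3\gamma/8)-1\bigr)V .
\]

For (i), take $\gamma=6/\alpha$. The right-hand side is at least $h=\Omega(\log n)$, so $q=\Omega(n\log n)$.

For (ii), take $\gamma=16\eps$. Since $(1-\eps)(1+6\eps)\ge1+4\eps$, we get $q\ge n(h/8-1)$. Here $h\ge\ln(4\eps n)/(16\eps)-1$, which tends to infinity with $n$, uniformly over $\eps\in[1/n,1/16]$. The bound follows, and $\eps=1/n$ gives the claim about exact optimization.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:conc}

For agents with fixed values and fixed tie-breaking under a matroid constraint, observing values is enough to optimize over serial dictatorships. An optimal action sequence can be found with $O(n^4)$ queries, and obtaining any fixed fraction $\alpha\in(0,1)$ of the optimal welfare takes $\Theta(n\log n)$ queries.

Two gaps remain. Our bounds place exact optimization for matroid instances between $\Omega(n^2)$ and $O(n^4)$ value queries, and the dependence on the accuracy between $1/\eps$ and $1/\eps^2$, up to logarithmic factors. Both of our algorithms also rely on an agent's ranking being independent of what others have picked. We do not know whether polynomially many value queries suffice when ties may be broken according to the history, or when agents maximize their marginal contribution to a gross substitutes welfare function.

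\end{document}
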